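# Computing the Entire History of a Nondecreasing Obstacle Evolution with Nearly Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parabolic obstacle problem for a symmetric, uniformly elliptic operator in any fixed dimension $d$. It is discretized in space by lumped linear elements on a quasi-uniform mesh with $N$ nodes and nonpositive off-diagonal stiffness entries. The load is a nondecreasing polynomial of fixed degree in time, and the initial value is a subsolution, for example the obstacle. We prove that the solution at all times, and the time at which each node leaves the obstacle, can be computed to a prescribed tolerance on the solution values with $N$ times a polylogarithmic number of real arithmetic operations. The solution is returned as a table with polylogarithmic access cost. The tolerance and the length of the time interval enter only through their logarithms, and no regularity of the obstacle or the free boundary is assumed. The same bound holds for a whole family of elliptic obstacle problems under a nondecreasing polynomial load.

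## 1 Introduction

This paper concerns the cost of the projected iteration

$$u^{k+1}=\max\{\psi,\;Pu^k+f^k\},\qquad k=0,\dots,T-1. \tag{1}$$

The vectors are indexed by a set $\mathcal N$ of $N$ points in $\mathbb R^d$, and maxima and inequalities are taken node by node. The matrix $P$ has nonnegative entries and row sums at most one. For a fixed degree $p$, we assume

$$\psi\le u^0\le u^1,\qquad f^k=\sum_{i=0}^p (k/T)^i g_i,\qquad f^0\le f^1\le\dots\le f^{T-1}. \tag{2}$$

The first condition always holds for $u^0=\psi$. Since (1) preserves order, the iterates are nondecreasing and the contact set shrinks.

We apply the results for (1) to two finite element problems over $K=\{v\in V_h: v\ge\psi\text{ at the interior nodes}\}$. The first is the parabolic problem

$$u(t)\in K,\quad (\dot u,v-u)_h+a(u,v-u)\ge (f(t),v-u)_h\quad\forall v\in K,\qquad u(0)=u_0. \tag{3}$$

The second is the family of elliptic problems

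$$u(s)\in K,\quad a(u,v-u)\ge (f(s),v-u)_h\quad\forall v\in K,\qquad 0\le s\le1. \tag{4}$$

Nondecreasing solutions of these problems describe American options [16], the melting of ice [11] and Hele-Shaw injection [12]. In each case one wants the moving contact set as well as the solution.

An **$\varepsilon$-history** of a nondecreasing family $u(t)\ge\psi$, with discrete or continuous $t$, consists of:

* a table from which any requested value $u(t,x)$ can be read with error at most $\varepsilon$;
* for every node $x$, a release time $t(x)$, possibly infinite, such that $u(t,x)\le\psi(x)+\varepsilon$ for $t<t(x)$ and $u(t,x)>\psi(x)$ for $t\ge t(x)$.

Our main result, Theorem 2, assumes (2), data of size at most one, and the locality and heat kernel bounds of §3.1. It gives an $\varepsilon$-history of (1), for $T$ a power of four, in

$$O\big(N\log^{4d+7}(NT/\varepsilon)\big)$$

operations of a deterministic algorithm. Running (1) costs order $NT$. Theorems 3 and 4 give the corresponding bounds for (3) and (4), under the assumptions stated in the abstract and in §4. There are $N$ release times to report, so these bounds are optimal up to logarithmic factors.

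Our starting point is the report of Tai [23] on domain decomposition for obstacle problems. With one-node subspaces and the obstacle as initial value, his parallel algorithm is (1) for a damped Jacobi matrix $P$. Tai uses the monotone approach of the iterates from below to estimate a convergence rate. He also points out that the work spent on identifying the contact set is the part of the cost that is hard to bound. We use monotonicity to bound this work by a polylogarithmic amount per node, for all the successive contact sets together.

Much is known about a single stationary problem. Multigrid and Schwarz methods are analysed in [2, 17, 24], and Park [21] recently obtained sharp mesh-dependent contraction factors for several multigrid methods. The growth of active set iteration counts under refinement is studied in [20]. Chen, Peng and Wang [7] solve one obstacle problem for a graph Laplacian in nearly linear randomized time. For an evolution, any of these solvers costs at least order $N$ in every time or load step. Parametric pivoting [10] follows an affine load path exactly, but it may update a vector of length $N$ at each of $N$ pivots.

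The closest earlier results on evolutions are one-dimensional. Ahmad et al. [1] evaluate $T$ steps of constant coefficient lattice schemes for American options on $\Theta(T)$ nodes in $O(T\log^2T)$ operations. They use the FFT and the fact that the free boundary is a single point. Gregory [15] treats three-point stencils on one interval whose endpoints move arbitrarily and are revealed online. We do not improve these exact methods in their own settings. We know of no earlier nearly linear bound for (1), (3) or (4) when $d\ge2$. Here the coefficients may vary in space, and the unknown free boundary may have any shape.

The method has two parts. The first compresses the linear evolution on a given moving set into small matrices attached to overlapping space–time boxes. Compressing powers of an evolution operator goes back to [8, 13]. Local low-rank properties are studied in [3, 22], local updates of hierarchical factorizations in [18], and the reuse of identical space–time blocks in [14]. The additional fact we need is a rank bound that holds uniformly over all moving sets.

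The second part finds the nodes that are about to leave the obstacle without examining the whole free boundary. It refines in space and time, as in [4], and uses threshold counters in the spirit of [9]. Because all increments are nonnegative, one weighted sum controls every node of a box.

Section 2 states the two algorithms. Section 3 estimates their accuracy and cost in terms of two constants. Section 4 bounds these constants for finite elements and treats (3) and (4). Section 5 discusses examples and limitations.

## 2 Space–time decomposition algorithms for the projected iteration

Let $T=4^J$ with $J\ge1$, let $0<\varepsilon\le1/2$, and scale the data so that $\|u^0\|_\infty,\|g_i\|_\infty\le1$. We count exact real arithmetic operations, comparisons and square roots. The integer parts of the node coordinates are given. We write $|\cdot|$ for the maximum norm in $\mathbb R^d$, $\|\cdot\|$ for the Euclidean vector and operator norms, and $s_i(\cdot)$ for the $i$th largest singular value. The symbol $1_S$ denotes both the indicator of $S$ and multiplication by it.

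Put

$$\alpha=(u^0-Pu^0-f^0)^+,\qquad b^k=Pu^0+f^k-u^0+\alpha=:\sum_{i=0}^p(k/T)^ib_i .$$

Then $0\le\alpha\le3$ and $0\le b^0\le b^1\le\cdots$. Since $u^{k+1}\ge u^0\ge\psi$, we may replace $\psi$ by $u^0$ in (1). Induction gives

$$u^k=u^0+(z^k-\alpha)^+,\qquad z^0=0,\qquad z^{k+1}=P(z^k-\alpha)^++b^k. \tag{5}$$

In particular $0\le z^k\le CT$, with $C$ depending only on $p$.

We approximate (5) by the linear recursion

$$y^0=0,\qquad y^{k+1}=P1_{S_k}(y^k-\alpha)+b^k, \tag{6}$$

where $S_k$ is the set of nodes released up to time $k$. Given weights $\omega^k(x)\ge0$, we define the *meter* of a node $x$ and of a set $Q$ by

$$m^k(x)=\sum_{i<k}\omega^i(x)\big(y^{i+1}(x)-y^i(x)\big),\qquad M_Q(k)=\sum_{x\in Q}m^k(x). \tag{7}$$

The parameters are

$$L=\log\frac{NT}{\varepsilon},\quad \eta=\frac{\varepsilon}{4T^2},\quad\sigma=\frac\eta8,\quad\theta=\frac1{4J+8},\quad \ell=\lceil C_3L\rceil,\quad\delta=2^{-\ell}.$$

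Note that $\sigma\le\theta/4$. The constant $C_3\ge1$, an integer constant $C_4\ge4$ and a rank $R$ are fixed in Section 3. A number $\gamma\in(0,1]$, introduced in §3.1, measures the diffusion per step.

For $0\le j\le J$ let $\tau_j=4^j$. Let $j_0$ be the first level with $\gamma\tau_j\ge\ell$, or $J$ if there is none, and set

$$r_j=C_4\,\ell\,2^{(j-j_0)^+}.$$

The *boxes* of level $j$ are the nonempty sets $\mathcal N\cap r_j(n+[0,1)^d)$ with $n\in\mathbb Z^d$. A box of level $j\ge1$ is the union of at most $2^d$ boxes of level $j-1$, called its children. The overlapping subdomain $Q^{(i)}$ is the union of the boxes of the same level as $Q$ whose indices are within distance $i$ of the index of $Q$.

To make (6) homogeneous, let $\xi^k\in\mathbb R^{p+1}$ have components $\xi^k_i=T\sqrt N\,(k/T)^i/i!$ for $0\le i\le p$. Then $\xi^{k+1}=Z\xi^k$, where $Z=\exp(D/T)$ and $D$ is the lower shift matrix. Thus

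$$\begin{pmatrix}y^{k+1}\\ \xi^{k+1}\end{pmatrix}=E_k\begin{pmatrix}y^k\\ \xi^k\end{pmatrix},\qquad E_k=\begin{pmatrix}P1_{S_k}&G_k\\0&Z\end{pmatrix}, \tag{8}$$

where the columns of $T\sqrt N\,G_k$ are $b_0-P1_{S_k}\alpha,\;1!\,b_1,\dots,p!\,b_p$. The matrix $E_k$ depends on $k$ only through $S_k$. For a matrix $X$ of this block triangular form, let $[X]_j$ be obtained by deleting from its upper left part all level $j$ blocks $(Q,Q')$ with $Q'\not\subset Q^{(1)}$.

The first algorithm defines spaces $V_Q(t)\subset\mathbb R^Q$ and approximate propagators $\Phi_j(t)$ from time $t-\tau_j$ to time $t$. We write $V_j(t)=\big(\bigoplus_QV_Q(t)\big)\times\mathbb R^{p+1}$, where the sum is over the boxes of level $j$. The orthogonal projection onto $V_j(t)$ is $\Pi_j(t)$.

**Algorithm 1** *[Compression of the linear propagators].*

1. *On level $0$, set $V_Q(t)=\mathbb R^Q$ and $\Phi_0(t)=E_{t-1}$. On the other levels, set $V_Q(0)=\{0\}$.*
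2. *For $j\ge1$ and a positive multiple $t\le T$ of $\tau_j$, put $\tau=\tau_{j-1}$ and*
$$X=\Phi_{j-1}(t)\,\Phi_{j-1}(t-\tau)\,\Phi_{j-1}(t-2\tau)\,\Phi_{j-1}(t-3\tau).$$
*For each box $Q$ of level $j$, write the rows of $X$ belonging to $Q$ as $(Y_Q,G_Q)$, where $G_Q$ consists of the last $p+1$ columns.*
3. *Within the sum of the children's spaces at time $t$, choose a subspace of dimension at most $R$ whose orthogonal projection $\pi$ satisfies*
$$\|(I-\pi)Y_Q\|\le s_{R+1}(Y_Q)+\delta. \tag{9}$$
*Let $V_Q(t)$ be spanned by this subspace and the columns of $G_Q$.*
4. *Set $\Phi_j(t)=\Pi_j(t)\,[X]_j\,\Pi_j(t-\tau_j)$.*

The spaces are nested: $V_j(t)\subset V_{j-1}(t)$. Algorithm 1 is never carried out for all $t$. We show in §3.2 that a small part of its output supports the following three operations. Initially $S_k=\emptyset$ for all $k$, and the weights do not depend on $k$.

* Update$(B,k)$ changes the membership in $S$ and the weights of nodes in a box $B$ of level $0$, for all times from $k$ on. Updates arrive in nondecreasing order of $k$, with at most one for each pair $(B,k)$.
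* Value$(x,k)$ approximates $y^k(x)$, for any $0\le k\le T$.
* Meter$(Q,t)$ approximates $M_Q(t)$. Here $Q$ has level $j$, and $t\le T$ is a multiple of $\tau_j$ that does not precede the last update.

Value and Meter refer to the sets and weights currently stored. For future times they therefore return a *forecast*, which assumes that there are no further updates. Below, $S$ and $\omega$ denote the most recent set and weights.

**Algorithm 2** *[Search for the release times].*

1. *Start with $S=\emptyset$, $\omega=1/(\alpha+\eta)$ and $\mu_Q=0$ for all boxes. This counts as an inspection of every node at time $0$.*
2. *Call* Visit$(J,0,\mathcal D)$, *where $\mathcal D$ consists of all boxes of level $J$.*
3. *Call* Refresh$(Q,T)$ *for every box $Q$ of level $J$.*

*The procedures are as follows.*

Inspect$(B,t)$. *For each $x\in B\setminus S$ let $v=$* Value$(x,t)$. *If $v>\alpha(x)+\sigma$, add $x$ to $S$ and set $\omega(x)=0$. Otherwise set $\omega(x)=1/(\alpha(x)+\eta-v)$. Enter these changes by one call of* Update$(B,t)$.

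Refresh$(Q,t)$. *Let $\mu=$* Meter$(Q,t)$. *If $\mu-\mu_Q>\theta$, then **open** $Q$. This means setting $\mu_Q=\mu$ and calling* Inspect$(Q,t)$ *if $Q$ has level $0$, or* Refresh$(Q',t)$ *for all children $Q'$ otherwise.*

Visit$(j,t,\mathcal D)$.

* (a) *Call* Refresh$(Q,t)$ *for all $Q\in\mathcal D$. Return if $j=0$.*
* (b) ***Mark** each $Q\in\mathcal D$ with* Meter$(Q,t+\tau_j)-{}$Meter$(Q,t)>\theta$. *Return if no box is marked.*
* (c) *Let $\mathcal D'$ consist of the boxes of level $j-1$ contained in $Q^{(2)}$ for some marked $Q$. Call* Visit$(j-1,t+i\tau_{j-1},\mathcal D')$ *for $i=0,1,2,3$, in this order.*

## 3 Accuracy and cost of the algorithms

### 3.1 Conditions on the iteration matrix

We assume that there are constants $C_1,C_2$ and a known $\gamma\in(0,1]$ with the following properties. Each unit cube contains at most $C_1$ nodes, and $P(x,x')=0$ when $|x-x'|>1$. For $1\le k\le T$,

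$$\|P^k\|\le C_1,\qquad P^k(x,x')\le C_1(1+\gamma k)^{-d/2}, \tag{10}$$

$$P^k(x,x')\le C_2\exp\Big(-\frac{|x-x'|^2}{C_2(\gamma k+|x-x'|)}\Big). \tag{11}$$

These conditions do not involve the obstacle, and $P$ need not be symmetric. Generic constants in this section depend only on $d,p,C_1,C_2$.

**Lemma 1** *If $C_4$ is large enough, depending only on $C_2$, then on every level*

$$\sum_{k=1}^{\tau_j}\ \sum_{x,x':\,|x-x'|\ge r_j}P^k(x,x')\le\delta. \tag{12}$$

**Proof.** We have $\gamma\tau_{j_0}\le4\ell\le r_0$. Hence $\gamma\tau_j$ and $r_j$ are both at most $r_j^2/r_0$. By (11), each term is at most $C_2\exp(-r_0/(2C_2))$. There are at most $TN^2\le e^{2\ell}$ terms, and $r_0=C_4\ell$. ∎

The next lemma allows the sets to change arbitrarily in every step.

**Lemma 2** *There is an integer $R=O(\ell^{d+1})$, at least as large as the number of nodes in any box of level $0$, with the following property. For every box $Q$ of level $j$ and every product*

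$$W=P1_{S_{\tau_j}}\cdots P1_{S_1},\qquad S_1,\dots,S_{\tau_j}\subset\mathcal N,$$

*we have $s_{R+1}(1_QW)\le2\delta$.*

**Proof.** For $j\le j_0$ the box has $O(\ell^d)$ nodes, and the claim is immediate. Let $j>j_0$ and $U=Q^{(1)}$. Then $\tau_j\ge\ell$ and $r_j^2\le C\ell\gamma\tau_j$.

Let $W_U$ be the product with each $S_i$ replaced by $S_i\cap U$. Telescoping gives the entrywise bound

$$0\le1_Q(W-W_U)\le\sum_{i=1}^{\tau_j}1_QP^i\,1_{\mathcal N\setminus U}\,P^{\tau_j-i}.$$

The entries on the right sum to at most $\delta$ by (12). Therefore $\|1_Q(W-W_U)\|\le\delta$.

In $1_QW_U$ we may insert $1_U$ to the left of each factor $P$. We then group the factors as $1_QW_U=1_QF_1\cdots F_\ell$, where each $F_i$ contains $k_i\ge\tau_j/(2\ell)$ steps. Since $0\le F_i\le1_UP^{k_i}$, its Frobenius norm satisfies

$$\|F_i\|_F^2\le\sum_{x\in U}\sum_{x'}P^{k_i}(x,x')^2\le Cr_j^d(\gamma k_i)^{-d/2}\le C\ell^d.$$

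At most $4C\ell^d$ singular values of $F_i$ exceed $1/2$. Thus $F_i$ differs by a matrix of rank at most $4C\ell^d$ from a matrix $F_i'$ of norm at most $1/2$. By telescoping, $F_1\cdots F_\ell-F_1'\cdots F_\ell'$ has rank at most $4C\ell^{d+1}$. Finally, $\|F_1'\cdots F_\ell'\|\le2^{-\ell}=\delta$. ∎

### 3.2 The compression of the linear propagators

**Theorem 1** *Assume the conditions of §3.1, let the weights lie in $[0,1/\sigma]$, and let $C_3$ be large enough. After $O(NL^{3d+5})$ operations of initialization, each* Update *costs $O(L^{4d+5})$ operations. Each call of* Value *or* Meter *costs $O(L^{3d+3})$ operations and has error at most $\sigma$.*

**Proof.** *Accuracy of the propagators.* Write $E(t,s)=E_{t-1}\cdots E_s$. Its upper left part lies entrywise between $0$ and $P^{t-s}$. Also $\|G_k\|\le C/T$, and $\|Z^k\|\le\exp(1)$ for $k\le T$. Hence $\|E(t,s)\|\le C$. Put

$$e_j=\max_t\big\|\Phi_j(t)-E(t,t-\tau_j)\Pi_j(t-\tau_j)\big\|,$$

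so that $e_0=0$. Suppose that $e_{j-1}\le1$, and abbreviate

$$E=E(t,t-\tau_j),\quad\Pi=\Pi_j(t),\quad\Pi'=\Pi_{j-1}(t-\tau_j),\quad\Pi''=\Pi_j(t-\tau_j).$$

Each factor of $X$ maps into the space on which the next factor is accurate. Telescoping therefore gives $\|X-E\Pi'\|\le Ce_{j-1}$. The projections are block diagonal on level $j$, and $\Pi'\Pi''=\Pi''$. Consequently

$$\Phi_j(t)-E\Pi''=\Big([(\Pi-I)X]_j+[X-E\Pi']_j+\big([E]_j-E\big)\Big)\Pi''. \tag{13}$$

The third term has norm at most $\delta$ by (12). Truncation retains $3^d$ block diagonals and the last block column, so it increases norms by a factor of at most $3^d+1$. The second term is thus at most $Ce_{j-1}$.

In the first term the last $p+1$ rows and columns vanish, because $V_Q(t)$ contains the columns of $G_Q$. By (9) and Lemma 2, each remaining block has norm at most $3\delta+Ce_{j-1}$. These blocks lie on $3^d$ diagonals.

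It follows that $e_j\le C(e_{j-1}+\delta)$, with $C$ independent of $C_3$. For large $C_3$, induction yields

$$e_j\le T^C\delta\le1,\qquad0\le j\le J. \tag{14}$$

*Cost of one record.* The *record* of $(Q,t)$ contains three items:

* an orthonormal basis of $V_Q(t)$, expressed in the bases of the children (the nodal basis on level $0$);
* the blocks of $\Phi_j(t)$ in the rows of $Q$, in these bases, if $t>0$;
* the row vector representing $v\mapsto\sum_{x\in Q}\omega^t(x)v(x)$ on $V_Q(t)$.

A record is formed from boundedly many records of lower level or earlier time. All the matrices involved have dimensions $O(R)$, so products and orthogonalization cost $O(R^3)$.

To obtain (9), apply Jacobi rotations to the coordinate matrix of $Y_QY_Q^{\mathsf T}$, which has order $n=O(R)$ and bounded norm. Maintain the sum of squared off-diagonal entries in each row. Pivot on the largest off-diagonal entry, in absolute value, of the row with the largest sum. A rotation costs $O(n)$ and multiplies the total of these sums by at most $1-2/n^2$.

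Stop when the off-diagonal Frobenius norm is at most $\delta^2/2$, and keep the directions of the $R$ largest diagonal entries (all directions if $n\le R$). By Weyl's inequality, the squared residual is at most $s_{R+1}(Y_Q)^2+\delta^2$. A record therefore costs $O(R^3L)=O(L^{3d+4})$. Ties are broken by a fixed rule, so equal inputs produce equal records.

*The records that are stored.* We claim that the record of $(Q,t)$ on level $j$ depends on the sets and weights only through their restriction to

$$Q^{(4j+1)}\times[t-3\tau_j,\,t], \tag{15}$$

and that for $t\ge3\tau_j$ it has no other dependence on $t$.

On level $0$ this follows from (8). For $j\ge1$, put $\tau=\tau_{j-1}$. The rows of $X$ in $Q$ use records of level $j-1$ within three boxes of a child of $Q$, at times from $t-3\tau$ to $t$. By induction, these rows and $V_Q(t)$ depend only on $Q^{(4j)}\times[t-6\tau,t]$. Step 4 also uses the spaces of the neighbours of $Q$ at time $t-4\tau$. This enlarges the region to $Q^{(4j+1)}\times[t-10\tau,t]$. If $t\ge3\tau_j$, all the records of level $j-1$ just used have times at least $5\tau$. This proves the claim.

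For each box we keep a sorted list of records. The record at time $t$ is understood to be the last stored one whose time is at most $t$. Initially we store the times $0,\tau_j,2\tau_j,3\tau_j$ that do not exceed $T$. This suffices by the claim, and it requires $O(NJ)$ records.

Update$(B,k)$ affects only times $t\ge k$ and boxes with $B\subset Q^{(4j+1)}$. There are $O(J^{d+1})$ such boxes. For each of them we discard the stored records with $t\ge k$. We then compute the records for the multiples $t\le T$ of $\tau_j$ in $[k,k+4\tau_j)$, proceeding by increasing level and, within a level, by increasing time.

The sets and weights are constant from time $k$ on. By (15), the last of these records is therefore valid at all later times. The update costs $O(J^{d+1}L^{3d+4})=O(L^{4d+5})$. Finding a box or a record in a search tree costs $O(L)$, which does not affect the bounds.

*Evaluation.* The base four expansion of $t$ divides $[0,t]$ into at most $3J$ aligned intervals whose lengths $\tau_i$ are nonincreasing. Apply the corresponding maps $\Phi_i$ to $(0,\xi^0)$, and call the nodal part of the result $\hat y^t$. The spaces are nested, so each map acts on a vector for which (14) applies. Each map has norm at most $C$, and $\|\xi^0\|=T\sqrt N$. Hence

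$$\|\hat y^t-y^t\|\le T^C\sqrt N\,\delta, \tag{16}$$

again with $C$ independent of $C_3$.

If $\tau_j$ divides $t$, the result lies in $V_j(t)$. We need only its coordinates in one box $Q$ of level $j$. Each map couples neighbouring boxes only. At every stage it thus suffices to work within $3J$ boxes of the ancestor of $Q$ on the current level. The stored bases convert coordinates from one level to the next finer one. The cost is $O(J^{d+1}R^2)=O(L^{3d+3})$. Taking $j=0$ gives Value.

From the time of the last update on, $m^t(x)=\omega(x)y^t(x)+c(x)$. The offset $c(x)$ is initially zero, and it changes by $(\omega_{\rm old}-\omega_{\rm new})y^k(x)$ in an update at time $k$. We compute these changes with $\hat y^k$ and maintain the sum of the offsets over every box. This takes $O(L^d)$ calls of Value per update, which is within the stated cost.

Meter$(Q,t)$ applies the stored row vector to the coordinates of $\hat y^t$ in $Q$ and adds the sum of the offsets. By (16), its error is at most $N(T+2)\sigma^{-1}T^C\sqrt N\delta$. Since $\log(1/\sigma)=O(L)$, both errors are at most $\sigma$ when $C_3$ is large. ∎

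### 3.3 The search for the release times

From now on $S_k$, $y^k$ and $m^k$ denote the sets, trajectory and meters at the end of Algorithm 2. The forecast at an intermediate moment is denoted by $\bar y^k$.

Calls of Refresh occur in nondecreasing order of time, and an update at time $t$ changes neither the trajectory nor the meters up to time $t$. A box cannot be opened twice at the same time, because $2\sigma<\theta$. The weights never exceed $1/(\eta-\sigma)$. Theorem 1 therefore applies throughout the run.

**Lemma 3** *Every forecast, including $y$, is nondecreasing in time and satisfies $0\le\bar y^k\le y^k\le z^k$. It exceeds $\alpha$ at each node that it treats as released, from the time of release on.*

**Proof.** A node is released at time $t$ only if $y^t(x)>\alpha(x)$. Let $\bar S_k$ be the sets of the forecast, and suppose that $\bar y^0\le\dots\le\bar y^k$. Then $\bar y^i>\alpha$ on $\bar S_i$ for $i\le k$, and so

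$$\bar y^{i+1}=P1_{\bar S_i}(\bar y^i-\alpha)^++b^i,\qquad i\le k. \tag{17}$$

The right side is nonnegative and is nondecreasing in $\bar y^i$, $\bar S_i$ and $b^i$. Thus $\bar y^{k+1}\ge\bar y^k$, and (17) holds at all times. Comparing (17) for $\bar S_k\subset S_k\subset\mathcal N$ gives the remaining inequalities. ∎

In particular, all meters are nondecreasing.

**Lemma 4** *After* Refresh$(Q,t)$, *every unreleased $x\in Q$ has $y^t(x)\le\alpha(x)+\eta$. If $Q$ is left unmarked in step (b) of* Visit$(j,t,\mathcal D)$, *the forecast at that moment satisfies $\bar y^k\le\alpha+\eta$ on $Q\setminus S$ for all $k\le t+\tau_j$.*

**Proof.** Let $Q$ have level $j$. We first show that after Refresh$(Q,t)$ the meter of an unreleased $x\in Q$ has advanced by at most $2(j+1)\theta$ since its last inspection.

Let $s\le t$ be the last time at which $Q$ was opened, or $0$ if it was never opened. When that opening was completed, the advance was at most $2j\theta$. This is clear for $j=0$ or $s=0$, and otherwise it follows by induction from the calls on the children. Since all meters are nondecreasing,

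$$m^t(x)-m^s(x)\le M_Q(t)-M_Q(s)\le\theta+2\sigma\le2\theta.$$

This proves the bound. If $Q$ is unmarked, the forecast adds at most another $2\theta$. In both cases the advance is at most $2(J+2)\theta=1/2$.

Let $v$ be the value computed at the last inspection of $x$, with $v=0$ at time $0$. The weight has since been constant, and $1/\omega=\alpha(x)+\eta-v\ge\eta-\sigma\ge2\sigma$. The value under consideration is therefore at most

$$v+\sigma+\frac1{2\omega}\le v+\frac1\omega=\alpha(x)+\eta.\qquad∎$$

**Theorem 2** *Let $T=4^J$ with $J\ge1$, and let $0<\varepsilon\le1/2$. Assume (2), the conditions of §3.1, and $\|u^0\|_\infty,\|g_i\|_\infty\le1$. Then Algorithm 2 computes an $\varepsilon$-history of (1) in $O(NL^{4d+7})$ operations, where $L=\log(NT/\varepsilon)$. Reading one value from the table costs $O(L^{3d+3})$ operations.*

**Proof.** *No node is released much too late.* We show that

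$$y^k(x)\le\alpha(x)+(T+2)\eta\qquad\text{for }x\notin S_k. \tag{18}$$

For $k=T$ this follows from step 3 and Lemma 4, so let $k<T$. Let $Q_j$ be the box of level $j$ containing $x$, and let $t_j=\tau_j\lfloor k/\tau_j\rfloor$. Call level $j$ *attended* if Visit$(j,t_j,\mathcal D)$ is executed with all the boxes of $Q_j^{(1)}$ in $\mathcal D$. Level $J$ is attended. Let $j$ be the lowest attended level. If $j=0$, Lemma 4 gives (18).

Let $j\ge1$ and $U=Q_j^{(1)}$. No box $Q\subset U$ is marked in this call. Otherwise $Q_{j-1}^{(1)}\subset U\subset Q^{(2)}$, and level $j-1$ would be attended.

Let $S$ and $\bar y$ be the set and the forecast in step (b) of the call. By Lemma 4, $\bar y^i\le\alpha+\eta$ on $U\setminus S$ up to time $t_j+\tau_j$. The difference $w^i=y^i-\bar y^i$ is nonnegative and vanishes at $i=t_j$. For $t_j\le i<k$, equation (17) gives

$$w^{i+1}\le P\big(w^i+1_{\mathcal N\setminus S}(\bar y^i-\alpha)^+\big)\le P\big(w^i+\eta+CT\,1_{\mathcal N\setminus U}\big).$$

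Iterating and using (12), we obtain $w^k(x)\le T\eta+CT\delta\le(T+1)\eta$ for large $C_3$. This proves (18).

*Accuracy.* By (5), (17) and (18),

$$0\le z^{k+1}-y^{k+1}\le P\big(z^k-y^k+(T+2)\eta\big).$$

Hence $0\le z^k-y^k\le T(T+2)\eta\le\varepsilon/2$. The number $u^0(x)+(\text{Value}(x,k)-\alpha(x))^+$ thus differs from $u^k(x)$ by at most $\varepsilon$.

If $x\in S_k$, then $z^k(x)>\alpha(x)$, and so $u^k(x)>\psi(x)$. If $x\notin S_k$, then

$$u^k(x)-u^0(x)\le(T+1)(T+2)\eta\le\varepsilon.$$

As release time we take $0$ when $u^0(x)>\psi(x)$. Otherwise we take the first $k$ with $x\in S_k$, or infinity if there is none.

*The number of openings and marks.* Define the nondecreasing function

$$H_x(v)=\int_0^{\min\{v,\,\alpha(x)+\eta\}}\frac{2\,dv'}{\eta+(\alpha(x)-v')^+}\;+\;1_{\{v>\alpha(x)+\eta\}}.$$

It satisfies $0\le H_x\le3+2\log(1+3/\eta)\le CL$. A weight assigned at time $s$ satisfies

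$$\omega(x)\le\frac2{\eta+(\alpha(x)-v')^+}\qquad\text{for all }v'\ge y^s(x). \tag{19}$$

Indeed, if the weight is nonzero, its reciprocal is at least $\eta-\sigma+(\alpha(x)-y^s(x))^+$.

To each opening of $Q$ we attach the interval $[s,t]$ from the preceding opening, or from time $0$, and the advances $A(x)=m^t(x)-m^s(x)$. To each marking we attach the tested interval $[s,t]$ and the forecast advances

$$A(x)=\omega(x)\big(\bar y^t(x)-y^s(x)\big)\le\omega(x)\big(y^t(x)-y^s(x)\big).$$

In both cases $A\ge0$ and $\sum_{x\in Q}A(x)\ge\theta-2\sigma\ge\theta/2$. Moreover, either $s=0$ or Refresh$(Q,s)$ has been executed. We claim that

$$\min\{1,A(x)\}\le H_x(y^t(x))-H_x(y^s(x)).$$

If $y^s(x)>\alpha(x)+\eta$, then $x$ has been released by Lemma 4, and $A(x)=0$. If $y^s(x)\le\alpha(x)+\eta<y^t(x)$, the right side is at least one. In the remaining case the claim follows from (19). Summing over $Q$ gives

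$$\frac\theta2\le\sum_{x\in Q}\big(H_x(y^t(x))-H_x(y^s(x))\big). \tag{20}$$

The intervals attached to the openings of one box have disjoint interiors, and so do the intervals attached to its markings. We sum (20) over these intervals and over the boxes of one level. This shows that each level has $O(NL/\theta)=O(NL^2)$ openings and marks.

*Work.* The first call of Visit involves at most $N$ boxes. Each mark adds boundedly many boxes to later calls, and each opening causes at most $2^d$ calls of Refresh. There are thus $O(NL^3)$ calls of Meter.

The $O(NL^2)$ openings on level $0$ each require $O(L^d)$ calls of Value and one Update. By Theorem 1, the total work is $O(NL^{4d+7})$. ∎

If every positive gap $u^k(x)-\psi(x)$ exceeds $\varepsilon$, the release times identify all the contact sets of (1) exactly.

## 4 Application to parabolic and parametric obstacle problems

### 4.1 The finite element problems

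Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain. Let $V_h\subset H_0^1(\Omega)$ be the space of linear elements on a shape-regular, quasi-uniform simplicial mesh with largest diameter $h\le1$ and $N$ interior vertices. We set

$$(v,w)_h=\sum_x\varrho_xv(x)w(x),\qquad a(v,w)=\int_\Omega\kappa\nabla v\cdot\nabla w\,dx+(cv,w)_h.$$

The masses $\varrho_x$ are comparable to $h^d$. The matrix $\kappa$ is symmetric, measurable, bounded and uniformly positive definite, and $c$ is bounded and nonnegative. For the nodal basis functions we assume the usual condition for the discrete maximum principle:

$$a(\varphi_x,\varphi_{x'})\le0\quad\text{for every interior vertex }x\text{ and every vertex }x'\ne x. \tag{21}$$

It holds, for example, for scalar $\kappa$ on a mesh without obtuse dihedral angles. The assembled matrices are part of the input. Constants in this section depend on $d$, $p$, $\Omega$, the mesh regularity, and the bounds on the coefficients and masses.

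Define the matrix $\mathcal A$ by $(\mathcal Av,w)_h=a(v,w)$. Its off-diagonal entries are nonpositive and its row sums are nonnegative. With $\lambda=2\max_x\mathcal A(x,x)$ we have $\|\mathcal A\|_\infty\le\lambda\le Ch^{-2}$. We also have

$$a(v,v)\ge c_0\|v\|_h^2,\qquad\|v\|_h\le C\|v\|_\infty,\qquad\|v\|_\infty\le Ch^{-d/2}\|v\|_h.$$

For $u_0\in K$ and a bounded measurable load, (3) has a unique absolutely continuous solution [5]. Let $u$ and $\tilde u$ be solutions with loads $f$ and $\tilde f$. Testing each inequality with the other solution and applying Gronwall's lemma gives

$$\|u(t)-\tilde u(t)\|_h\le e^{-c_0t}\|u(0)-\tilde u(0)\|_h+\int_0^te^{-c_0(t-t')}\|f(t')-\tilde f(t')\|_h\,dt'. \tag{22}$$

### 4.2 A technical lemma

The following estimates use the classical arguments of Nash [19] and Carne [6]. We give the proof because the constants must be uniform as the time step tends to zero.

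**Lemma 5** *Let $\mathcal N$ be the set of interior vertices, scaled by $1/h$. For every $\gamma\in(0,1]$, the matrix $P=I-(\gamma/\lambda)\mathcal A$ satisfies the conditions of §3.1, with $C_1$ and $C_2$ independent of $h$, $\gamma$ and $T$.*

**Proof.** The bound on the number of nodes in a unit cube follows from mesh regularity, and adjacent nodes have distance at most one.

Put $P_1=I-\mathcal A/\lambda$, so that $P=(1-\gamma)I+\gamma P_1$. Both matrices are nonnegative, with row sums at most one. Let $\|\cdot\|_1$, $\|\cdot\|_2$ and $(\cdot,\cdot)$ be taken with the weights $h^{-d}\varrho_x$, which are comparable to one. Both matrices are self-adjoint for this inner product and have spectrum in $[0,1]$. This gives $\|P^k\|\le C$. By duality, $P$ is a contraction for $\|\cdot\|_1$.

Nash's inequality states that

$$\|v\|_{L^2}^{2+4/d}\le C\|\nabla v\|_{L^2}^2\|v\|_{L^1}^{4/d},\qquad v\in H^1(\mathbb R^d)\cap L^1(\mathbb R^d).$$

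Applied to a rescaled finite element function extended by zero, it gives

$$\|v\|_2^{2+4/d}\le C\,(v,(I-P_1)v)\,\|v\|_1^{4/d}.$$

Let $\|v\|_1=1$ and $q_k=\|P^kv\|_2^2$, so that $q_0\le C$. As quadratic forms, $I-P^2\ge I-P=\gamma(I-P_1)$. Hence $q_k-q_{k+1}\ge\gamma q_k^{1+2/d}/C$. By convexity, $q_{k+1}^{-2/d}\ge q_k^{-2/d}+\gamma/C$ as long as $q_{k+1}>0$. Therefore

$$\|P^k\|_{1\to2}=\|P^k\|_{2\to\infty}\le C(1+\gamma k)^{-d/4}.$$

Splitting $P^k$ into two nearly equal powers proves (10).

Let $\zeta$ be a sum of $k$ independent variables, each equal to $\pm1$ with probability $\gamma/2$ and to $0$ otherwise. Then $(1-\gamma+\gamma\cos\phi)^k=\mathbb E\cos(\zeta\phi)$. In terms of the Chebyshev polynomials $\mathcal T_n$, this says that

$$P^k=\mathbb E\,\mathcal T_{|\zeta|}(P_1).$$

Each $\mathcal T_n(P_1)$ is a contraction for $\|\cdot\|_2$, and its $(x,x')$ entry vanishes when $n<r:=|x-x'|$. Bernstein's inequality now gives

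$$P^k(x,x')\le C\,\mathbb P(|\zeta|\ge r)\le2C\exp\Big(-\frac{r^2}{2(\gamma k+r/3)}\Big),$$

which implies (11). ∎

### 4.3 Nearly linear work for all times and all loads

**Theorem 3** *In the setting of §4.1, let $f(t)=\sum_{i=0}^p(t/t_*)^ig_i$ be nondecreasing on $[0,t_*]$. Let $u_0\in K$ satisfy $\mathcal Au_0\le f(0)$ at the nodes where $u_0>\psi$. Assume $\|u_0\|_\infty,\|g_i\|_\infty\le1$ and $0<\varepsilon\le1/2$. Then the solution of (3) is nondecreasing, and an $\varepsilon$-history on $[0,t_*]$ can be computed in*

$$O(NL_*^{4d+7})\ \text{operations},\qquad L_*=\log\frac{2+t_*}{h\varepsilon}.$$

*Reading one value costs $O(L_*^{3d+3})$ operations.*

**Proof.** Let $T=4^J\ge(1+\lambda)t_*$ with $J\ge1$, and put $\Delta t=t_*/T$. Consider (1) with

$$P=I-\Delta t\,\mathcal A,\qquad f^k=\Delta t\,f(k\Delta t),\qquad u^0=u_0.$$

The hypotheses imply (2), and Lemma 5 applies with $\gamma=\lambda\Delta t$. The iteration is nonexpansive in the maximum norm, so

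$$\|u^{k+1}-u^k\|_\infty\le\|u^1-u^0\|_\infty+\sum_{i<k}\|f^{i+1}-f^i\|_\infty\le Ch^{-2}\Delta t.$$

Let $U(t)$ be the piecewise linear interpolant of the iterates. On the $k$th time interval put $\tilde f(t)=f(k\Delta t)+\mathcal A(U(t)-u^k)$. Then

$$\dot U+\mathcal AU-\tilde f=\frac{u^{k+1}-Pu^k-f^k}{\Delta t}\ge0.$$

At a node where this quantity is positive, $u^{k+1}=\psi$. By monotonicity, $U=\psi$ at that node throughout the interval. Thus $U$ solves (3) exactly with the load $\tilde f$, and (22) gives

$$\|u(t)-U(t)\|_\infty\le Ch^{-d/2}\,\frac{1+h^{-4}t_*}{T}. \tag{23}$$

Letting $T\to\infty$ shows that $u$ is nondecreasing, with Lipschitz constant $Ch^{-2}$.

Now choose the smallest admissible $T$ for which the bound in (23) is at most $\varepsilon/8$. Then $\log(NT/\varepsilon)=O(L_*)$. Theorem 2 with tolerance $\varepsilon/8$, followed by linear interpolation, gives values $\hat u(t,x)$ with error at most $\varepsilon/4$.

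To find the release time of $x$, use the test $\hat u(t,x)>\psi(x)+\varepsilon/2$. If it succeeds at $0$, set $t(x)=0$. Otherwise, if it fails at $t_*$, set $t(x)=\infty$. In the remaining case, $O(L_*)$ bisections give times $t_-<t_+$ such that the test fails at $t_-$, succeeds at $t_+$, and $u(t_+,x)-u(t_-,x)\le\varepsilon/4$. Then $\psi(x)<u(t_+,x)\le\psi(x)+\varepsilon$, and we set $t(x)=t_+$. These searches cost $O(NL_*^{3d+4})$ in total. ∎

The cost depends only logarithmically on $t_*$. We can therefore load the system so slowly that it stays close to equilibrium.

**Theorem 4** *In the setting of §4.1, let $f(s)=\sum_{i=0}^ps^ig_i$ be nondecreasing on $[0,1]$. Assume $\|\psi\|_\infty,\|g_i\|_\infty\le1$ and $0<\varepsilon\le1/2$. Then an $\varepsilon$-history of the family (4) can be computed in $O\big(N\log^{4d+7}(2/(h\varepsilon))\big)$ operations. Reading one value costs $O\big(\log^{3d+3}(2/(h\varepsilon))\big)$ operations.*

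**Proof.** We identify $\psi$ with the element of $V_h$ that has the same interior nodal values. Testing (4) with $\psi$, and comparing two parameter values, gives

$$\|u(s)-\psi\|_h\le c_0^{-1}\|f(s)-\mathcal A\psi\|_h\le Ch^{-2},\qquad\|u(s)-u(s')\|_h\le C|s-s'|.$$

For $t_*\ge1$, let $v$ solve (3) with $v(0)=\psi$ and load $f(t/t_*)$. Put $t_s=\max\{st_*,\sqrt{t_*}\}$. For $0\le t'\le t_s$ we have

$$|t'/t_*-s|\le(t_s-t')/t_*+t_*^{-1/2}.$$

For fixed $s$, the function $u(s)$ is a stationary solution of (3) with the constant load $f(s)$. Hence (22) yields

$$\|v(t_s)-u(s)\|_\infty\le Ch^{-d/2}\big(h^{-2}e^{-c_0\sqrt{t_*}}+t_*^{-1/2}\big)\le Ch^{-2-d/2}\,t_*^{-1/2}.$$

Letting $t_*\to\infty$ shows that $u(s)$ is nondecreasing.

Choose $t_*=Ch^{-4-d}\varepsilon^{-2}$ so that the last bound is at most $\varepsilon/8$, and apply Theorem 3 to $v$ with tolerance $\varepsilon/8$. This gives $u(s,x)$ with error at most $\varepsilon/4$. The release times follow by the same bisection as before. ∎

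## 5 Conclusion

Under the assumptions of §4, a whole nondecreasing obstacle evolution costs only a polylogarithmic factor more than one sweep over the mesh. The following problems are covered on meshes satisfying (21). Data that are larger by a power of $1/h$ can be rescaled without changing the bounds.

* **American options on a fixed number of assets.** In logarithmic prices, the Black–Scholes generator with constant positive definite covariance $\Sigma$, drift $\beta$ and interest rate $r\ge0$ equals $w^{-1}\nabla\cdot(\tfrac12w\Sigma\nabla)-r$, where $w=\exp(2\beta\cdot\Sigma^{-1}x)$. On a bounded domain with time-independent Dirichlet data, Theorem 3 applies with $u_0=\psi$. It treats all maturities up to $t_*$ at once, for any time-independent payoff.
* **The one-phase Stefan problem.** After Duvaut's transformation, $u_0=\psi=0$. Constant nonnegative heating in the interior or on the boundary gives an affine, nondecreasing load. The initial shape of the ice and the nonnegative initial water temperature are arbitrary.
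* **Hele-Shaw injection and indentation.** Injection at a constant rate is (4) with an affine load. For a translated obstacle $\psi-s$, the gap $u-\psi+s$ solves (4) with obstacle zero and load $f-\mathcal A\psi+s\mathcal A1$. This load is nondecreasing because $\mathcal A1\ge0$, so Theorem 4 treats all indentation depths in the range together.

The results are complexity bounds in exact arithmetic for the spatially discrete problems. The logarithmic exponents are large, and we make no claim of speed at practical mesh sizes. Theorem 1 holds for arbitrary changes of the sets $S_k$, but Lemma 4 and the count (20) depend on nonnegative increments. Evolutions that are not nondecreasing are not covered, nor are graded meshes or coefficients of unbounded contrast.
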